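# RESTARTING HEAVY BALL AT RANDOM: THE SHARP INTERVAL FOR ARBITRARY RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a heavy-ball rule with spectral radius at most $s=e^{-\delta}$ may change every $h$ steps. Retaining the best fixed fraction of momentum requires $h\sim\delta^{-1}\log(1/\delta)$, the same leading term as erasing it. We determine the shortest interval when the fraction may vary freely. It is asymptotically two thirds as long, and a coin achieves it: keep all the momentum with probability close to $1/3$, and otherwise erase it. The coin converges almost surely in every finite dimension with a common eigenbasis. For small $\delta$, no retention sequence improves on it by more than one step, even with knowledge of the future. At $1-s=0.05,0.02,0.01$, the exact optima are $74,225,509$, against $93,292,669$ for constant retention. We also determine how the interval grows when a moment of the error must decay. One formula joins the constant $2/3$ to the golden ratio of the constant-retention problem.

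## 1 INTRODUCTION

When a momentum method changes its parameters, something must be done with the old velocity. Erasing it excites one transient, and keeping it can excite another. A fixed fraction is a compromise that suffers a reduced copy of both. We ask: *is it better to keep a fraction of the momentum, or to keep the momentum a fraction of the time?*

The closest work is Anonymous (2027), whose model and two extremal rules we use. Building on the repeated-root peak (Polyak et al., 2018; Danilova et al., 2020), that paper finds the shortest stable interval for full reset and for constant retention. The best constant improves the third term of the expansion and leaves the first two unchanged. For varying retention, it gives only a sufficient envelope.

Random velocity resets are familiar from Hamiltonian Monte Carlo (Bou-Rabee & Sanz-Serna, 2017), and Fu & Wibisono (2025) use a keep-or-erase coin to accelerate convex optimization. He & Zhang (2026) randomize heavy-ball coefficients. These results do not involve adversarial rule changes. In control, Bolzern et al. (2013) give sufficient dwell times for almost sure stability under mixed random and deterministic switching. Matrix multiplication games describe growth rates contested by two players (Asarin et al., 2016; Akian et al., 2024). Here we solve one such contest over a continuous class of rules, with matching bounds.

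**Contributions.** First, we bound the growth rate of a coin over the whole class and match it with one periodic schedule that works against every retention sequence. Second, we derive the optimal interval to within one step, and exactly at three margins. Third, we find the interval needed for each moment of the error, and identify when the coin can be replaced by a deterministic choice.

## 2 Model and scope

In one Hessian mode, heavy ball (Polyak, 1964) and retention act on the error and velocity $z=(e,v)$ by

$$A(a,\beta)=\begin{pmatrix}1-a&\beta\\-a&\beta\end{pmatrix},\qquad J(r)=\operatorname{diag}(1,r),\quad 0\le r\le1 .$$

For $s=1-\eta\in(0,1)$, let $\mathcal A_s=\{A(a,\beta):\beta\ge0,\ \rho(A)\le s\}$. The rules $A_\pm=A((1\mp s)^2,s^2)$ have repeated roots $\pm s$. With $d$ modes in a fixed orthonormal basis, block $n$ performs

$$z_n^i=(A_n^i)^hJ(r_n)z_{n-1}^i,\qquad A_n^i\in\mathcal A_s,\quad i=1,\dots,d. \tag{1}$$

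All modes share the retention $r_n$. We call $(A_n^i)$ the *schedule*. Powers inside a block are uniformly bounded, so it suffices to study boundaries.

Write $\delta=-\log s$, $\ell=\log(1/\delta)$ and $\varphi=(1+\sqrt5)/2$. Let $h_\star$ be the least interval at which some constant retention is uniformly exponentially stable. Anonymous (2027, Theorem 2) proves that the optimal constant tends to $\varphi^{-2}$ and that

$$\delta h_\star=\ell+\log\ell+\log(2/\varphi)+o(1)\qquad(\delta\downarrow0). \tag{2}$$

**Scope and information.** Let $\mathcal F_n$ be the history through block $n$. A schedule is *nonanticipating* if its rules for block $n$ are $\mathcal F_{n-1}$-measurable. This includes every fixed schedule and every schedule driven by earlier states. A retention policy is *causal* if it draws $r_n$ from a law determined by that same history. The *coin of bias $q$* takes independent values $r_n=1$ with probability $q$ and $r_n=0$ otherwise.

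We compare two intervals.

- $h_{\rm coin}$ is the least $h$ at which some coin gives almost sure exponential convergence for every finite $d$, initial state and nonanticipating schedule.
- $h_{\rm opt}$ is the least $h$ such that, for every finite $d$, initial state and fixed schedule, *some* sequence $(r_n)$ in $[0,1]$ gives $z_n\to0$.

The second definition lets the retentions depend on the entire future. Thus $h_{\rm opt}$ is a lower bound for every policy, and $h_{\rm opt}\le h_{\rm coin}$.

## 3 Random retention: a two-sided growth rule

For an integer $h\ge1$, put

$$X=\log[1+h(1+s)],\qquad Y=\log[1+h(1-s)],\qquad Z=\log(2h),$$

$$g_1(q)=(1-q)X+q\log2,\qquad g_2(q)=(1-q)\frac{X+Y}{2}+qZ .$$

The function $g_1$ decreases. The function $g_2$ increases, because $e^{X+Y}<(1+h)^2\le4h^2$. Their crossing point and common value are

$$q_h=\frac{X-Y}{X-Y+2\log h},\qquad \Gamma(h)=g_1(q_h)=\min_{0\le q\le1}\max\{g_1(q),g_2(q)\}. \tag{3}$$

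The *five-mode schedule* runs the two cyclic shifts of the periodic word $(A_+,A_-)$ in two modes, and the three cyclic shifts of $(A_+,A_-,A_-)$ in three more. Each mode starts at $(1,0)$.

**Theorem 1 (Optimal growth rate).**

*(a) For every $s,h,d$, initial state and nonanticipating schedule, the coin of bias $q_h$ satisfies, almost surely,*

$$\limsup_{n\to\infty}\frac1n\log\|z_n\|\le\Gamma(h)-\delta h+\frac1{2h}. \tag{4}$$

*(b) Suppose $(1+s)^2(1+\eta h)\ge8$. On the five-mode schedule, every sequence $(r_n)$ in $[0,1]$ satisfies*

$$\liminf_{n\to\infty}\frac1n\log\|z_n\|\ge\Gamma(h)-\delta h-\frac{q_h}{6h}. \tag{5}$$

*If the right side is positive, every retention sequence also diverges on this schedule at every shorter interval.*

**Why two thirds.** Say that a block *peaks* if it multiplies the position by order $hs^h$. When $\eta h$ is logarithmic in $h$, the three relevant transitions behave as follows.

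| Transition | Erase | Keep | Fixed $0<r<1$ |
|---|---|---|---|
| $A_-\to A_-$ | peak | no peak | peak |
| $A_-\to A_+$ | no peak | peak | peak |
| $A_+\to A_-$ | peak | peak | peak |

Under a coin, repeating $A_-$ peaks with frequency $1-q$, while alternating peaks with frequency $(1+q)/2$. Both equal $2/3$ at $q=1/3$. Conversely, the shifts of $(A_+,A_-,A_-)$ present all three transitions at every boundary. Any retention therefore causes at least two peaks among three modes. Appendix B turns this count into (5).

**Why other rules are no worse.** In suitable coordinates, every block is bounded entrywise by a rank-one matrix with one parameter. The expected logarithmic cost of a transition is convex in the logarithms of the two parameters. Four corner values then bound the complete class. Appendix A gives the proof.

## 4 Arbitrary retention: the optimal interval

Theorem 1 yields the design rule

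$$\widehat h=\min\{h\ge1:\ \delta h>\Gamma(h)+1/(2h)\}. \tag{6}$$

**Theorem 2 (Sharp interval over all retention sequences).** *For all sufficiently small $\delta$,*

$$\widehat h-1\le h_{\rm opt}\le h_{\rm coin}\le\widehat h .$$

*As $\delta\downarrow0$, the bias $q_{\widehat h}$ tends to $1/3$, and*

$$\delta h_{\rm opt}=\frac23\,\ell+\frac89\log\ell+\frac53\log2-\frac89\log3+o(1). \tag{7}$$

*Moreover, for each $s$ take any retention sequence that keeps the five-mode schedule bounded at interval $h_{\rm opt}$, and any weak limit point $\nu_s$ of its empirical distributions. Then $\nu_s$ converges weakly to the Bernoulli law of mean $1/3$.*

Every optimal policy must therefore imitate the coin's frequencies on this schedule. Appendix B.3 proves the theorem.

**Exact values at finite margins.** At each margin considered by Anonymous (2027), the right side of (4) is negative at some $h$ and the right side of (5) is positive at $h-1$. This proves $h_{\rm opt}=h_{\rm coin}=h$.

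Table 1: Exact optimal intervals. The full-reset and constant columns are from Anonymous (2027). The last two columns evaluate the closed-form bounds of Theorem 1.

| $\eta$ | Full reset | Constant $h_\star$ | $h_{\rm opt}=h_{\rm coin}$ | $q_h$ | (4) at $h$ | (5) at $h-1$ |
|---|---|---|---|---|---|---|
| 0.05 | 104 | 93 | **74** | 0.285 | −0.0316 | +0.0006 |
| 0.02 | 320 | 292 | **225** | 0.289 | −0.0034 | +0.0105 |
| 0.01 | 724 | 669 | **509** | 0.291 | −0.0053 | +0.0020 |

**Relation to Polyak's tuning.** For curvatures in $[\mu,L]$ and $\kappa=L/\mu$, Polyak's parameters give $\delta\sim2/\sqrt\kappa$. The five-mode schedule is then the unchanged method on a diagonal quadratic whose entries move between $\mu$ and $L$. The admissible time between changes falls from $\frac14\sqrt\kappa\log\kappa$ to $\frac16\sqrt\kappa\log\kappa$, to leading order. The mean time between actual erasures, $h/(1-q_h)$, keeps its former leading term. The coin thus tolerates about 50% more rule changes at the same erasure rate.

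## 5 Moment guarantees and their limits

An unlucky run of tosses produces a large excursion, so almost sure convergence need not control moments. For $\theta>0$, let $h_\theta$ be the least interval at which some causal policy gives

$$\mathbb E\|z_n\|^\theta\le Ce^{-\epsilon n}\|z_0\|^\theta$$

in one mode, with $C,\epsilon>0$ independent of the initial state and nonanticipating schedule. Define

$$\psi(\zeta)=\frac{\sqrt{5+4\zeta}-1}{2},\qquad\text{so that}\quad\psi^2+\psi=1+\zeta .$$

**Theorem 3 (From two thirds to the golden ratio).** *As $\delta\downarrow0$, uniformly in $0<\theta\le1$,*

$$\delta h_\theta=\ell+\frac1\theta\log\psi(\delta^\theta)+O(\log\ell). \tag{8}$$

*For each fixed $\theta>0$,*

$$\delta h_\theta=\ell+\log\ell+\log2-\frac{\log\varphi}{\min\{\theta,1\}}+o(1). \tag{9}$$

*Coins attain these expansions for $\theta\le1$. For fixed $\theta\le1$, their bias can be taken to tend to $\varphi^{-2}$.*

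**Reading the trade-off.** At $\theta=\lambda/\ell$, the leading coefficient is $1+\lambda^{-1}\log\psi(e^{-\lambda})$. It tends to $2/3$ as $\lambda\downarrow0$ and to $1$ as $\lambda\to\infty$. For fixed $\theta\le1$, the optimal fraction $\varphi^{-2}$ returns as a probability. For the mean or mean square, no causal policy improves any displayed term of (2).

The lower bound for $\theta=1$ applies in particular to deterministic causal policies, where it gives a divergent trajectory. Feedback from earlier states therefore cannot replace the coin. Seeing the next rule can.

**Theorem 4 (Excursions and announced rules).** *Suppose $\delta h>\Gamma(h)+1/(2h)$. There are $\theta,\epsilon,C>0$, depending only on $(s,h)$, with the following properties. For any nonanticipating schedule and $0<\chi<1$, the coin of bias $q_h$ gives, with probability at least $1-\chi$,*

$$\|z_n\|\le C(d/\chi)^{1/\theta}e^{-\epsilon n}\|z_0\|\quad\text{for all }n. \tag{10}$$

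*If the rules $A_n^i$ are announced before $r_n$ is chosen, a deterministic choice of $r_n\in\{0,1\}$ gives (10) with $\chi=1$ for every schedule.*

Appendix C proves both theorems.

## 6 Discussion

Constant retention is asymptotically optimal among causal policies when the mean error must decay. When convergence of the trajectory is the requirement, a third of the interval can be removed, and a coin that observes nothing does as well as foresight. Near the shortest interval, however, decay is slow and excursions can be very large. The results do not assert faster optimization.

The model assumes equal block lengths, a common eigenbasis and one shared retention in $[0,1]$. For policies that observe neither states nor rules, the lower bound already applies in one dimension: one of the five scalar trajectories is unbounded with probability at least $1/5$. We have not determined the almost sure optimum for informed policies in fewer than five modes.

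## AI USE STATEMENT

This paper was produced by an AI system. No experiments or programs were run. The new entries of Table 1 are direct evaluations of (3)–(5).

## A UPPER BOUND FOR THE COMPLETE MARGIN CLASS

Throughout the appendices, $N=2h$, $p=s^h$, $b=(1+s)/2$ and $c=(1-s)/2$. Absolute values and inequalities for matrices are entrywise.

### A.1 Coordinates in which retention is nonnegative

Use the invertible change of variables $y=(e+s(e-v),\ e-s(e-v))^T$. Then $e=(y_1+y_2)/2$, and $J(r)$ becomes

$$K(r)=rI+(1-r)\begin{pmatrix}b&b\\c&c\end{pmatrix}\ge0. \tag{11}$$

Let $\lambda_1,\lambda_2$ be the eigenvalues of $A/s$, and set

$$P=\tfrac12(1+\lambda_1)(1+\lambda_2),\qquad Q=\tfrac12(1-\lambda_1)(1-\lambda_2).$$

The roots are real or conjugate and lie in the closed unit disk. Hence $P,Q\ge0$ and $P+Q\le2$. One step gives

$$e^+/s=(\lambda_1+\lambda_2)e-\lambda_1\lambda_2\,s(e-v),\qquad y^+/s=(e^+/s+e,\ e^+/s-e)^T.$$

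Substituting $s(e-v)=(y_1-y_2)/2$ yields

$$y^+=sFy,\qquad F=\begin{pmatrix}1-Q&P\\-Q&P-1\end{pmatrix}. \tag{12}$$

### A.2 A rank-one envelope

**Lemma 5.** *For $A\in\mathcal A_s$, let $B=F^h$ and $\omega=\max\{|B_{12}|,1/N\}$. Then $\omega\in[1/N,N]$ and*

$$|B|\le\begin{pmatrix}1\\1/\omega\end{pmatrix}\begin{pmatrix}1&\omega\end{pmatrix}.$$

*Proof.* As in Anonymous (2027), Cayley–Hamilton gives $F^h=u_hF-\lambda_1\lambda_2u_{h-1}I$, where $u_h=\sum_{j=0}^{h-1}\lambda_1^j\lambda_2^{h-1-j}$. Since $|u_h|\le h$, both $|B_{12}|$ and $|B_{21}|$ are at most $N$.

Next use the standard energy of a second-order recurrence, here $E(y)=Qy_1^2+Py_2^2$. With $\xi=Py_2-Qy_1$, we have $Fy=(y_1+\xi,\,-y_2+\xi)^T$. Therefore

$$E(Fy)=E(y)-(2-P-Q)\xi^2\le E(y).$$

Iterating from the two unit vectors gives $QB_{11}^2+PB_{21}^2\le Q$ and $QB_{12}^2+PB_{22}^2\le P$. For $P,Q>0$ it follows that

$$|B_{11}|\le1,\qquad|B_{22}|\le1,\qquad|B_{12}B_{21}|\le1 .$$

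These inequalities extend to $PQ=0$ by continuity. If $\omega=|B_{12}|$, the last one gives $|B_{21}|\le1/\omega$. Otherwise $1/\omega=N\ge|B_{21}|$. ∎

In one mode, let $\omega_n$ be the parameter of $A_n$, and put $\omega_0=1$. Multiplying the envelopes gives

$$\|y_n\|_\infty\le Np^n\|y_0\|_\infty\prod_{j=1}^n\tau_{r_j}(\omega_{j-1},\omega_j), \tag{13}$$

where $\tau_r(\omega,\omega')=(1,\omega')K(r)(1,1/\omega)^T$. In particular,

$$\tau_0=(1+1/\omega)(b+c\omega'),\qquad\tau_1=1+\omega'/\omega .$$

### A.3 Four corners and the proof of Theorem 1(a)

Fix $q\in[0,1]$. For $\theta>0$, define

$$m_\theta(u,w)=\theta^{-1}\log[(1-q)e^{\theta u}+qe^{\theta w}],$$

and let $m_0(u,w)=(1-q)u+qw$ be its limit. Each $m_\theta$ is convex and nondecreasing. Adding a constant to both arguments adds that constant to its value. Set

$$G_\theta(q)=\max\Big\{m_\theta(X,\log2),\ \tfrac12\big[m_\theta(X,Z)+m_\theta(Y,Z)\big]\Big\}.$$

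Thus $G_0(q_h)=\Gamma(h)$. The correction in the next lemma plays the role of a rule-dependent Lyapunov weight (Branicky, 1998).

**Lemma 6.** *For each $q\in[0,1]$ and $\theta\ge0$, there is $k\in\mathbb R$ such that, for all $\omega,\omega'\in[1/N,N]$,*

$$m_\theta(\log\tau_0,\log\tau_1)+k\log(\omega'/\omega)\le G_\theta(q)+1/N. \tag{14}$$

*Proof.* Both $\log\tau_0$ and $\log\tau_1$ are convex in $(\log\omega,\log\omega')$. So is the left side of (14), and it suffices to check the corners. Put

$$\bar X=\log(e^X+c/N),\qquad\bar Y=\log(e^Y+b/N),\qquad\bar Z=\log(N+1/N).$$

Each exceeds its unbarred version by at most $1/N$. Substitution gives:

| $(\omega,\omega')$ | $\log\tau_0$ | $\log\tau_1$ |
|---|---|---|
| $(1/N,1/N)$ | $\bar X$ | $\log2$ |
| $(N,N)$ | $\bar Y$ | $\log2$ |
| $(1/N,N)$ | $\bar Y+\log N$ | $\bar Z+\log N$ |
| $(N,1/N)$ | $\bar X-\log N$ | $\bar Z-\log N$ |

Since $Y\le X$, the first two corners satisfy (14) for every $k$. Choose $k$ to make the left side equal at the last two. Its value there is then $\frac12[m_\theta(\bar X,\bar Z)+m_\theta(\bar Y,\bar Z)]\le G_\theta(q)+1/N$. ∎

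Take $\theta=0$ and $q=q_h$. The parameters $\omega_{j-1},\omega_j$ are $\mathcal F_{j-1}$-measurable, so

$$\mathbb E[\log\tau_{r_j}\mid\mathcal F_{j-1}]\le\Gamma(h)+1/N-k\log(\omega_j/\omega_{j-1}).$$

The last terms telescope to a bounded quantity. The differences between $\log\tau_{r_j}$ and their conditional means are bounded martingale differences, so their averages tend to zero almost surely. Now (13) proves (4) in each mode, and hence in any finite number of modes. ∎

## B LOWER BOUND AND THE OPTIMAL INTERVAL

### B.1 An exact scalar recurrence

**Lemma 7.** *Start one mode at $(1,0)$ and use only $A_\pm$, with arbitrary retentions in $[0,1]$. Put $\sigma_n=|e_n|/p^n$ and $\gamma_n=\sigma_n/\sigma_{n-1}$. Then $\gamma_n\ge1$ for all $n\ge1$. For $n\ge2$,*

$$\gamma_n=(1-r_n)R_n+r_nT_n, \tag{15}$$

*where*

$$R_n=\begin{cases}e^X,&A_n=A_-,\\e^Y,&A_n=A_+,\end{cases}\qquad T_n=\begin{cases}N+1/\gamma_{n-1},&A_n\ne A_{n-1},\\2-1/\gamma_{n-1},&A_n=A_{n-1}.\end{cases}$$

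*Proof.* Let $U=\left(\begin{smallmatrix}1&N\\0&1\end{smallmatrix}\right)$ and $\mathbf 1=(1,1)^T$. By (12), $F^h=U$ for $A_+$ and $F^h=(-1)^hU^T$ for $A_-$. After removing $p^n$ and an overall sign, the state obeys $\hat y_n=U_nK(r_n)\hat y_{n-1}$ with $U_n\in\{U,U^T\}$.

This state is positive, and $\sigma_n=\frac12\mathbf 1^T\hat y_n$. Since $\mathbf 1^TK(r)=\mathbf 1^T$ and $U_n\ge I$, we have $\gamma_n\ge1$.

The rank-one term of (11) contributes

$$(1-r_n)\,\mathbf 1^TU_n(b,c)^T\sigma_{n-1}=(1-r_n)R_n\sigma_{n-1}$$

to $\sigma_n$. For the identity term, direct multiplication shows

$$\mathbf 1^TU_nU_{n-1}=\begin{cases}N\mathbf 1^TU_{n-1}+\mathbf 1^T,&U_n\ne U_{n-1},\\2\,\mathbf 1^TU_{n-1}-\mathbf 1^T,&U_n=U_{n-1}.\end{cases}$$

Apply this row to $\frac12K(r_{n-1})\hat y_{n-2}$. The contribution is $r_n(N\sigma_{n-1}+\sigma_{n-2})$ or $r_n(2\sigma_{n-1}-\sigma_{n-2})$, respectively. ∎

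### B.2 Proof of Theorem 1(b)

Concavity in (15) gives $\log\gamma_n\ge(1-r_n)\log R_n+r_n\log T_n$. Fix $n\ge3$.

Of the first two modes, one moves from $A_+$ to $A_-$ and the other moves in the opposite direction. Their average of $\log\gamma_n$ is at least $g_2(r_n)$.

The last three modes make those two transitions and one repetition of $A_-$. The repetition follows a transition $A_+\to A_-$, so in that mode $\gamma_{n-1}\ge\min\{e^X,N\}\ge h+1$. The average over these three modes is therefore at least $g_3(r_n)$, where

$$g_3(r)=\frac23g_2(r)+\frac13\Big[(1-r)X+r\log\Big(2-\frac1{h+1}\Big)\Big].$$

Both $g_2$ and $g_3$ are affine. Summing over time evaluates both at the same average of $r_3,\dots,r_n$. Hence, for every $h$ and every retention sequence,

$$\max_i\log\sigma_n^i\ge(n-2)\underline\Gamma(h),\qquad\underline\Gamma(h)=\min_{0\le r\le1}\max\{g_2(r),g_3(r)\}. \tag{16}$$

For $r\ge q_h$, we have $g_2(r)\ge\Gamma(h)$. For $r\le q_h$, consider $g=(g_1+2g_2)/3$. It equals $\Gamma(h)$ at $q_h$. Its slope is $\frac13(\log2+2Z-2X-Y)$, which is nonpositive because

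$$e^{2X+Y}\ge h^2(1+s)^2(1+\eta h)\ge8h^2 .$$

Also

$$0\le g(r)-g_3(r)=\frac r3\log\Big(1+\frac1{2h+1}\Big)\le\frac r{6h}.$$

Thus $\underline\Gamma(h)\ge\Gamma(h)-q_h/(6h)$, which proves (5).

Finally, each of $X$, $Y$, $Z$ and $\log(2-1/(h+1))$, divided by $h$, is nonincreasing on the positive integers. For $Z$ this is direct, and the others are concave and vanish at $h=0$. Therefore $\underline\Gamma(h)/h$ is nonincreasing. If it exceeds $\delta$ at $h$, then (16) gives divergence at every shorter interval. ∎

**Finite margins.** The hypothesis of (b) holds at $h-1$ in all three rows of Table 1. The closest comparison is $\eta=0.05$ at interval $73$. To six decimals,

$$X=4.965289,\quad Y=1.536867,\quad q_{73}=0.285480,\quad\Gamma(73)=3.745680 .$$

Hence $\Gamma(73)-q_{73}/438>3.7450>3.7445>73\delta$.

### B.3 Proof of Theorem 2

**Step 1: expansion of the margin.** Write $\Delta(h)=\delta h-\Gamma(h)$, and restrict to $t=\delta h\in[\ell/2,\ell]$. For small $\delta$, the hypothesis of Theorem 1(b) holds throughout this range. Uniformly,

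$$Z=\ell+\log(2t),\quad X=Z+o(1),\quad Y=\log t+o(1),\quad q_h=\tfrac13+O(\ell^{-1}\log\ell).$$

Since $\Gamma(h)=g(q_h)$,

$$\Gamma(h)=\tfrac23Z+\tfrac13\big[q_h\log2+(1-q_h)Y\big]+o(1)=\tfrac23\ell+\tfrac89\log t+\tfrac79\log2+o(1). \tag{17}$$

So $\Delta$ tends to $-\infty$ at the left end of the range and to $+\infty$ at the right end.

**Step 2: one-step accuracy.** When $h$ increases by one, each of $X,Y,Z$ increases by at most $1/h$. By (3), $0\le\Gamma(h+1)-\Gamma(h)\le1/h$. As $t>2$,

$$1/h<\Delta(h+1)-\Delta(h)\le\delta .$$

Let $h'$ be the first integer in the range with $\Delta(h')>1/(2h')$. Then

$$\Delta(h'-2)<\frac1{2(h'-1)}-\frac1{h'-2}<-\frac1{2(h'-2)} .$$

Theorem 1(b) excludes every interval up to $h'-2$, and Theorem 1(a) admits $h'$. No excluded interval can satisfy the inequality in (6), so $h'=\widehat h$. This proves the stated bracket.

The increment bound also gives $\Delta(h_{\rm opt})=o(1)$. Substituting $\log t=\log\ell+\log(2/3)+o(1)$ in (17) proves (7).

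**Step 3: the limiting law.** Take $h=h_{\rm opt}$. For the transition $A_-\to A_+$, the proof of (16) discarded the concavity gap

$$D(r)=\log[(1-r)e^Y+re^Z]-(1-r)Y-rZ\ge0 .$$

That transition occurs in both groups of modes at every boundary. Let $\bar r$ be the mean of $\nu_s$. Keeping the gap and using boundedness gives

$$\max\{g_2(\bar r),g(\bar r)\}+\frac13\int D\,d\nu_s\le\delta h+\frac1{6h}=\Gamma(h)+o(1).$$

The functions $g_2$ and $g$ both equal $\Gamma(h)$ at $q_h$, and their slopes tend to $+\infty$ and $-\infty$. Hence $\bar r\to1/3$ and $\int D\,d\nu_s\to0$. Finally, $D(r)\ge(1-r)(Z-Y)+\log r$, which diverges uniformly on compact subsets of $(0,1)$. The mass of $\nu_s$ therefore concentrates at $0$ and $1$. ∎

## C PROOFS FOR MOMENTS AND ANNOUNCED RULES

### C.1 A supermartingale and the proof of Theorem 4

Small moments are a classical route to almost sure stability (Fang et al., 1994). Fix $q$ and $\theta>0$, take $k$ from Lemma 6, and put $\epsilon=\delta h-G_\theta(q)-1/N$. In mode $i$, define

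$$W_n^i=\Big[p^n(\omega_n^i)^k\prod_{j=1}^n\tau_{r_j}(\omega_{j-1}^i,\omega_j^i)\Big]^\theta,\qquad W_0^i=1 .$$

Under the coin of bias $q$, equations (13) and (14) give

$$\|z_n^i\|\le C(W_n^i)^{1/\theta}\|z_0^i\|,\qquad\mathbb E[W_n^i\mid\mathcal F_{n-1}]\le e^{-\theta\epsilon}W_{n-1}^i, \tag{18}$$

with $C$ independent of $d$ and the schedule.

For Theorem 4, take $q=q_h$. Since $G_\theta(q_h)\to\Gamma(h)$ as $\theta\downarrow0$, a small $\theta$ makes $\epsilon>0$. The process $e^{\theta\epsilon n}\sum_iW_n^i$ is a nonnegative supermartingale starting at $d$. By the maximal inequality, it ever exceeds $d/\chi$ with probability at most $\chi$. This proves (10).

If the rules are announced, choose $r_n\in\{0,1\}$ to minimize $\sum_iW_n^i$, following the method of pessimistic estimators (Raghavan, 1988). The minimum is at most the coin average. Hence $\sum_iW_n^i\le de^{-\theta\epsilon n}$ for all $n$, and the first inequality in (18) completes the proof. ∎

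### C.2 Proof of Theorem 3

Assume first that $\theta\le1$. For $w\ge0$, set

$$\Phi_\theta(w)=w+\theta^{-1}\log\psi(e^{-\theta w}).$$

For $0\le\zeta\le1$ we have $\zeta\le\psi(\zeta)\le1$ and

$$\frac{\zeta\psi'(\zeta)}{\psi(\zeta)}=\frac{\psi^2+\psi-1}{2\psi^2+\psi}\in[0,1/3].$$

Thus $\Phi_\theta(0)=0$ and $2/3\le\Phi_\theta'\le1$.

**Necessity.** Fix a causal policy, start at $(1,0)$, and begin with $A_-$. Put $M=h(1+s)\le\min\{e^X,N\}$, $\zeta=M^{-\theta}$ and $\psi=\psi(\zeta)$. Write $\bar q=\mathbb E[r_n\mid\mathcal F_{n-1}]$. By (15) and concavity of $x^\theta$, the conditional mean of $(\gamma_n/M)^\theta$ is at least

$$\begin{cases}1-\bar q+\bar q\zeta,&A_-\to A_-,\\(1-\bar q)\zeta+\bar q,&A_-\to A_+,\\1,&A_+\to A_-.\end{cases}$$

The first two values sum to $1+\zeta=\psi+\psi^2$. After $A_-$, repeat it if the first value is at least $\psi$. Otherwise the second exceeds $\psi^2$, and we use $A_+$. After $A_+$, always use $A_-$. This schedule is nonanticipating.

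Let $V_n=\sigma_n^\theta$ when $A_n=A_-$, and $V_n=\sigma_n^\theta/\psi$ when $A_n=A_+$. In all three cases, $\mathbb E[V_n\mid\mathcal F_{n-1}]\ge M^\theta\psi V_{n-1}$. So $\mathbb E|e_n|^\theta$ is at least a positive constant times $(p^\theta M^\theta\psi)^n$, and moment decay requires

$$\delta h>\Phi_\theta(\log M). \tag{19}$$

**Sufficiency.** Put $w_0=\log(2+\eta h)$ and $w_1=\log(1+2h)>w_0$. Then $Y,\log2\le w_0$ and $X,Z\le w_1$. Now take $\zeta=e^{-\theta(w_1-w_0)}$, and choose $q\in[0,1]$ with $1-q+q\zeta=\psi(\zeta)$. It follows that $(1-q)\zeta+q=\psi(\zeta)^2$. Both terms in $G_\theta(q)$ are therefore at most $w_1+\theta^{-1}\log\psi(\zeta)$. By (18), this coin gives moment decay whenever

$$\delta h>w_0+\Phi_\theta(w_1-w_0)+1/N. \tag{20}$$

**Asymptotics.** Let $\delta$ be small. Condition (19) implies $\delta h>\frac23\log[h(1+s)]$. This fails at $h=1$ and at $h=1/\delta$, and by concavity it fails between them. Condition (20) holds at $h=\lceil2\ell/\delta\rceil$. Hence $1/\delta<h_\theta\le\lceil2\ell/\delta\rceil$, uniformly in $\theta$.

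On this scale, $\log M$ and $w_1$ equal $\ell+O(\log\ell)$, and $w_0=O(\log\ell)$. Since $\Phi_\theta$ is 1-Lipschitz, the right sides of (19) and (20) are both $\Phi_\theta(\ell)+O(\log\ell)$. The integer $h_\theta$ satisfies (19), while $h_\theta-1$ violates (20). This proves (8).

For fixed $\theta\le1$, we have $\psi(0)=1/\varphi$, so both right sides equal $\log(2h)-\theta^{-1}\log\varphi+o(1)$. By (8), $\log h_\theta=\ell+\log\ell+o(1)$, which gives (9). The same estimates apply to the least interval satisfying (20), so coins attain both expansions. For fixed $\theta$, the chosen bias tends to $1-1/\varphi=\varphi^{-2}$.

For $\theta>1$, Jensen's inequality gives $h_\theta\ge h_1$, and constant retention gives $h_\theta\le h_\star$. The case $\theta=1$ together with (2) completes the proof. ∎
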